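# Optimal control of the three-dimensional Cahn-Hilliard-Brinkman system with measure-valued forces and regular potentials of arbitrary growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control by a body force of the Cahn-Hilliard-Brinkman system with constant coefficients in a smooth bounded domain of $\mathbb R^3$. The force is a Radon measure in space and is square integrable in time, and the initial datum only has finite energy. The potential $F\in C^2(\mathbb R)$ is bounded below and the negative part of $F''(s)$ is $o(s^4)$, but its growth is not restricted. We prove that the phase field is bounded at positive times. We then show that the control-to-state operator is continuously Fréchet differentiable, that the adjoint system is uniquely solvable, and that first-order necessary optimality conditions hold. Singular potentials are not covered.

**MR Subject Classification:** 49K20, 49J50, 35Q35, 35B65.

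**Keywords:** measure-valued control, potential of arbitrary growth, critical drift, first-order necessary optimality conditions.

## §1 Introduction

Fix $T>0$ and a smooth bounded domain $\Omega\subset\mathbb R^3$, and put $\Omega_T=\Omega\times(0,T)$. With the physical constants set to one, the Cahn-Hilliard-Brinkman system reads

$$\begin{cases}\varphi_t+\nabla\cdot(\varphi\mathbf u)=\Delta\mu,\quad \mu=-\Delta\varphi+f(\varphi)&\text{in }\Omega_T,\\ -\Delta\mathbf u+\mathbf u+\nabla p=-\varphi\nabla\mu+\mathbf v,\quad\nabla\cdot\mathbf u=0&\text{in }\Omega_T,\\ \mathbf u=0,\quad\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=0&\text{on }\partial\Omega\times(0,T),\\ \varphi(0)=\varphi_0&\text{in }\Omega.\end{cases}\tag{1}$$

The unknowns are the phase field $\varphi$, the chemical potential $\mu$, the velocity $\mathbf u$ and the pressure $p$. The force $\mathbf v$ is the control, and $f=F'$.

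Well-posedness of the unforced system was studied in [1, 2]. The control problem with a regular potential was treated in [3]. Xiao and Pu [4] derived optimality conditions for $f\in C^3$ of at most cubic growth, $\varphi_0\in H^2(\Omega)$ and square integrable forces. Related results are available for a tumor model [5] and for a sixth-order system with square integrable forces [6]. Without convection, Colli and Sprekels [7] allow potentials of arbitrary growth, namely convex $C^5$ functions plus $C^5$ perturbations with Lipschitz derivative, for $H^3$ data. Measure-valued controls were studied in [8] for linear parabolic equations and in [9] for the two-dimensional Navier-Stokes equations.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_r$ for the norm of $L^r(\Omega)$. The spaces $\mathbf H$ and $\mathbf V$ are the closures in $\mathbf L^2$ and $\mathbf H^1$ of the solenoidal test fields, and $W=\{z\in H^2(\Omega):\partial_{\mathbf n}z=0\}$. For $g$ of zero mean, $Ng$ is the zero-mean solution of $-\Delta Ng=g$ with Neumann conditions, and $\|g\|_*=\|\nabla Ng\|$. Let $\mathbf M$ be the space of finite $\mathbb R^3$-valued Radon measures on $\Omega$. The control space is

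$$\mathcal M=L^2_{w*}(0,T;\mathbf M)=L^2(0,T;C_0(\Omega;\mathbb R^3))^*.$$

It contains, for example, moving point forces. Our problem is the following.

**(CP)** Minimize over $\mathbf v\in\mathcal M$, subject to (1), the functional

$$J=\frac{\lambda_0}2\int_0^T\|\varphi-\varphi_{\Omega_T}\|^2dt+\frac{\lambda_1}2\|\varphi(T)-\varphi_\Omega\|^2+\frac{\lambda_2}2\int_0^T\|\mathbf u-\mathbf u_{\Omega_T}\|^2dt+G(\mathbf v).\tag{2}$$

We make four assumptions.

$(H_1)$ $F\in C^2(\mathbb R)$, $F\ge-c_0$, and for every $\varepsilon>0$ there is $c_\varepsilon\geq 0$ such that

$$f'(s)\ge-\varepsilon s^4-c_\varepsilon\quad\text{for all }s\in\mathbb R.\tag{3}$$

$(H_2)$ $\varphi_0\in H^1(\Omega)$ and $F(\varphi_0)\in L^1(\Omega)$.

$(H_3)$ $\lambda_0,\lambda_1,\lambda_2\ge0$, and $\varphi_{\Omega_T},\varphi_\Omega,\mathbf u_{\Omega_T}$ are square integrable.

$(H_4)$ $G:\mathcal M\to[0,\infty]$ is proper, convex and sequentially weakly-$*$ lower semicontinuous, with bounded sublevel sets.

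Assumption $(H_1)$ covers the potentials of [4], all polynomials of even degree with positive leading coefficient, and functions such as $e^{s^2}-2s^2$. Under $(H_1)$–$(H_4)$, our main result, Theorem 3.4, extends [4, Theorem 3.7] as follows.

| | [4] | Theorem 3.4 |
|---|---|---|
| Growth of $f$ | at most cubic | unrestricted |
| Smoothness of $f$ | $C^3$ | $C^1$ |
| Initial datum | $H^2$ | finite energy |
| Force | $L^2$ in space | a measure in space |

The difficulty is to combine the first and last rows. Without a growth condition, linearizing the system calls for an $L^\infty$ bound on $\varphi$. Such a bound is usually derived from $\mu\in L^\infty(H^1)$, an estimate which Abels, Garcke and Giorgini [10, Theorem 2.4] proved, for the logarithmic potential, when $\mathbf u\in L^2(0,T;\mathbf V)$. A measure force only gives $\mathbf u\in L^2(0,T;L^{3,\infty})$. This class carries no derivative and is invariant under the scaling of $\partial_t+\Delta^2+\mathbf u\cdot\nabla$.

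We therefore compare $\varphi$, on a time interval of length $h$, with a solution whose velocity is smoothed at scale $h^{1/4}$, and iterate in the manner of Campanato. The constants do not involve upper bounds for $f'$. To our knowledge, both the resulting $L^\infty$ estimate and the optimality conditions for (1) with measure forces are new.

Section 2 proves the $L^\infty$ estimate. Section 3 treats existence of optimal controls, differentiability and the optimality system.

## §2 The boundedness of weak solutions

We use the norm $\|\mathbf w\|_X=\sup_A|A|^{-2/3}\int_A|\mathbf w|$ of $X=L^{3,\infty}$ and the Banach space

$$\mathcal W=\Big\{\mathbf w\in L^2(0,T;\mathbf H):\ \|\mathbf w\|_{\mathcal W}^2=\int_0^T\|\mathbf w\|_X^2dt<\infty\Big\}.$$

Hölder's inequality in Lorentz spaces gives $\|z\mathbf w\|\le C\|\mathbf w\|_X\|z\|_{L^{6,2}}$, and $H^1\subset L^{6,2}$; see [11]. Also $\|z\|^2_{L^{6,2}}$ is comparable to $\int_0^\infty r|\{|z|>r\}|^{1/3}dr$. With Chebyshev's inequality we obtain

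$$\|z\mathbf w\|\le C\|\mathbf w\|_X\min\big\{\|z\|_{H^1},\ \|z\|_4^{2/3}\|z\|_\infty^{1/3}\big\}.\tag{4}$$

Let $B\mathbf g\in\mathbf V$ solve the Brinkman equation with force $\mathbf g$. Then $\|B\mathbf g\|_{H^1}\le C\|\mathbf g\|_{6/5}$ and $\|B\mathbf g\|_{H^2}\le C\|\mathbf g\|$; see [12]. Let $D$ denote the symmetric gradient. For $\mathbf v\in\mathbf M$, and for $\varphi,\psi$ with $|\nabla\varphi||\nabla\psi|\in L^{6/5}$, define $B\mathbf v\in\mathbf H$ and $K(\varphi,\psi)=K(\psi,\varphi)\in\mathbf H$ by

$$(B\mathbf v,\mathbf g)=\langle\mathbf v,B\mathbf g\rangle,\qquad(K(\varphi,\psi),\mathbf g)=(D(B\mathbf g)\nabla\varphi,\nabla\psi)\qquad(\mathbf g\in\mathbf L^2).$$

If $|\mathbf g|\le1_A$, the Agmon and Gagliardo-Nirenberg inequalities give

$$\|B\mathbf g\|_\infty+\|\nabla B\mathbf g\|_3\le C\|B\mathbf g\|_{H^1}^{1/2}\|B\mathbf g\|_{H^2}^{1/2}\le C|A|^{2/3}.$$

Together with $\|\nabla B\mathbf g\|_6\le C\|\mathbf g\|$, this yields

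$$\|B\mathbf v\|_X\le C\|\mathbf v\|_{\mathbf M},\quad\|K(\varphi,\psi)\|_X\le C\|\nabla\varphi\|_6\|\nabla\psi\|,\quad\|K(\varphi,\psi)\|\le C\|\nabla\varphi\|_3\|\nabla\psi\|.\tag{5}$$

In particular $B:\mathcal M\to\mathcal W$ is bounded. Set

$$E(\psi)=\int_\Omega\Big(\tfrac12|\nabla\psi|^2+F(\psi)\Big),\qquad\mu(\psi)=-\Delta\psi+f(\psi),\qquad y(\psi)=1+\|\nabla\mu(\psi)\|.$$

For $\psi\in H^3\cap W$, $\mathbf b\in\mathbf H^2\cap\mathbf V$ and $z\in H^1$, integration by parts gives

$$(\psi\mathbf b,\nabla\mu(\psi))=-(D\mathbf b\nabla\psi,\nabla\psi),\tag{6}$$

$$(\mathbf b\cdot\nabla\mu(\psi),z)=(\nabla(\mathbf b\cdot\nabla\psi),\nabla z)+(f'(\psi)\mathbf b\cdot\nabla\psi,z)-2(D\mathbf b\nabla\psi,\nabla z).\tag{7}$$

For (7), take $z$ smooth, write $-(\mathbf b\cdot\nabla\Delta\psi,z)=-(\nabla\psi,\nabla(\mathbf b\cdot\nabla z))$, and integrate the term containing $\nabla^2z$ by parts. Identity (6) means that $-B(\psi\nabla\mu(\psi))=K(\psi,\psi)$.

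We also need the Gagliardo-Nirenberg inequalities

$$\|\nabla\psi\|_r\le C\|\nabla\psi\|^{1-a_r}\|\psi\|_{W^{2,6}}^{a_r},\qquad\|\nabla\psi\|_\infty\le C\|\nabla\psi\|_4^{2/5}\|\psi\|_{W^{2,6}}^{3/5},\tag{8}$$

where $a_r=\frac13,\frac38,\frac12$ for $r=\frac{18}5,4,6$, respectively.

**Definition 2.1.** Let $\mathbf w\in\mathcal W$. A weak solution associated with $\mathbf w$ is a triple $(\varphi,\mathbf u,\mu)$ with

$$\varphi\in L^\infty(0,T;H^1)\cap L^2(0,T;W)\cap H^1(0,T;(H^1)^*),\qquad\mu=\mu(\varphi)\in L^2(0,T;H^1),$$

such that $\varphi(0)=\varphi_0$, $\mathbf u=\mathbf w-B(\varphi\nabla\mu)$, and, almost everywhere in time,

$$\langle\varphi_t,z\rangle+(\nabla\mu,\nabla z)=(\varphi\mathbf u,\nabla z)\quad\text{for all }z\in H^1.\tag{9}$$

Weak solutions of (1) are those associated with $\mathbf w=B\mathbf v$.

Every weak solution satisfies $\mathbf u=\mathbf w+K(\varphi,\varphi)\in\mathcal W$. In this section, $C$ depends only on $\Omega$, $T$, the constants in $(H_1)$, and upper bounds for $\|\varphi_0\|_{H^1}$, $E(\varphi_0)$ and the $\mathcal W$-norms of the given velocities.

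**Theorem 2.1.** *Assume $(H_1)$ and $(H_2)$. Each $\mathbf w\in\mathcal W$ has exactly one associated weak solution, and*

$$\|\varphi\|_{L^\infty(H^1)\cap L^2(W^{2,6})\cap H^1((H^1)^*)}+\|\nabla\varphi\|_{L^4(L^6)}+\|\nabla\mu\|_{L^2(\Omega_T)}+\|\mathbf u\|_{\mathcal W}\le C,\tag{10}$$

$$\|\varphi(t)\|_\infty+\|\nabla\varphi(t)\|_{18/5}\le Ct^{-1/6}\quad\text{for }0<t\le T.\tag{11}$$

*The solutions associated with $\mathbf w_1$ and $\mathbf w_2$ satisfy*

$$\|(\varphi_1-\varphi_2)(t)\|_*^2+\int_0^t\|\nabla(\varphi_1-\varphi_2)\|^2ds\le Ct\|\mathbf w_1-\mathbf w_2\|_{\mathcal W}^2.\tag{12}$$

The main assertion is (11). We prepare its proof with three lemmas. The elliptic estimate in the first follows a familiar monotonicity argument, used for instance in [10].

**Lemma 2.1.** *Assume $(H_1)$. Let $\psi\in W$ with $\|\psi\|_{H^1}\le R$, and let $g\in H^1$ have zero mean. Then*

$$\|\nabla g\|^2+(f'(\psi)g,g)\ge\tfrac34\|\nabla g\|^2-C_R\|g\|_*^2.\tag{13}$$

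*If $\mu(\psi)\in H^1$ has mean value $\mu_\Omega$, then*

$$\|\psi\|_{W^{2,6}}+\|f(\psi)-\mu_\Omega\|_6\le C_R\,y(\psi).\tag{14}$$

*Proof.* We have $\int\psi^4g^2\le CR^4\|\nabla g\|^2$ and $\|g\|^2\le\|\nabla g\|\|g\|_*$. So (3), with $\varepsilon$ small, gives (13).

The function $\beta(s)=f(s)+\varepsilon s^5/5+c_\varepsilon s-\mu_\Omega$ is nondecreasing, and

$$-\Delta\psi+\beta(\psi)=r:=\mu(\psi)-\mu_\Omega+\varepsilon\psi^5/5+c_\varepsilon\psi.$$

Testing by $\beta(\psi)^5$ gives $\|\beta(\psi)\|_6\le\|r\|_6$, hence $\|\Delta\psi\|_6\le2\|r\|_6$. Since $\|\psi\|_{30}^5\le C\|\psi\|_6^4\|\psi\|_{W^{2,6}}$, elliptic regularity yields

$$\|\psi\|_{W^{2,6}}\le Cy(\psi)+C\varepsilon R^4\|\psi\|_{W^{2,6}}+C(1+c_\varepsilon)R.$$

Choose $\varepsilon$ small. The remaining bound follows from $f(\psi)=\mu(\psi)+\Delta\psi$. □

Write $[\psi]=\|\nabla\psi\|_4^{2/3}\|\nabla\psi\|_\infty^{1/3}$. In the next lemma it is essential that (16) involves only the gradient of $\psi$.

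**Lemma 2.2.** *There is $\delta_*\in(0,1]$, depending on $\Omega$, with the following property. For $0<\delta\le\delta_*$ there is a linear map $\mathbf u\mapsto\mathbf b$ from $\mathbf H\cap X$ to the solenoidal fields in $C_c^\infty(\Omega)$ such that*

$$\|\mathbf b\|_X+\delta\|\nabla\mathbf b\|_X+\delta^2\|\nabla\mathbf b\|_\infty\le C\|\mathbf u\|_X,\tag{15}$$

$$|(\psi(\mathbf u-\mathbf b),\nabla z)|\le C\delta\|\mathbf u\|_X[\psi]\,\|\nabla z\|\qquad(\psi\in C^1(\overline\Omega),\ z\in H^1).\tag{16}$$

*Proof.* Choose $\mathbf e\in C_c^\infty(\mathbb R^3;\mathbb R^3)$ equal to $-2\mathbf n$ on $\partial\Omega$, and set $\Phi_{s,a}(x)=x+s(\mathbf e(x)+a)$ for $|a|\le1$. If $\delta_*$ is small and $0<s\le\delta_*$, these maps are uniformly bi-Lipschitz diffeomorphisms of $\mathbb R^3$ that send $\overline\Omega$ into $\Omega$.

Extend $\mathbf u$ by zero; the extension is solenoidal. So is its Piola transform

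$$\tilde{\mathbf u}=\big((\det\nabla\Phi_{\delta,0})^{-1}\nabla\Phi_{\delta,0}\,\mathbf u\big)\circ\Phi_{\delta,0}^{-1}.$$

Put $\mathbf b=j_\delta*\tilde{\mathbf u}$, where $j$ is a mollifier supported in the unit ball. This field has compact support in $\Omega$. Estimate (15) follows from Minkowski's inequality and the bounds $\|\tilde{\mathbf u}\|_X\le C\|\mathbf u\|_X$ and $\int_{|x-x_0|<\delta}|\tilde{\mathbf u}|\le C\delta^2\|\mathbf u\|_X$.

For (16) we may assume that $\psi$ and $z$ are smooth. Let $\psi^s=\psi\circ\Phi_{s,a}$, $z^s=z\circ\Phi_{s,a}$ and $I(s,a)=(\psi^s\mathbf u,\nabla z^s)$. A change of variables gives

$$(\psi(\mathbf b-\mathbf u),\nabla z)=\int j(a)\big(I(\delta,a)-I(0,a)\big)\,da.$$

Since $\mathbf u$ is orthogonal to $\nabla(\psi^s\partial_sz^s)$,

$$\partial_sI=\int_\Omega\mathbf u\cdot\big(\partial_s\psi^s\,\nabla z^s-\partial_sz^s\,\nabla\psi^s\big).$$

The integrand is at most $C|\mathbf u|\,(|\nabla\psi||\nabla z|)\circ\Phi_{s,a}$ in modulus. By (4), $|\partial_sI|\le C\|\mathbf u\|_X[\psi]\|\nabla z\|$, which proves (16). □

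Call a potential satisfying $(H_1)$ *truncated* if it is smooth and each of its derivatives of order at least two is bounded. For such a potential, a given $\mathbf u\in\mathcal W$ and an $H^1$ datum, the Galerkin method gives a solution of (9) in $L^2(H^3\cap W)\cap H^1((H^1)^*)\subset C(H^1)$. Every such solution satisfies

$$\frac d{dt}E(\varphi)+\|\nabla\mu\|^2=(\varphi\mathbf u,\nabla\mu).\tag{17}$$

By (4), conservation of mass, $F\ge-c_0$ and Gronwall's lemma, the quantities $E(\varphi(t))$, $\|\varphi(t)\|_{H^1}$ and $\int_0^Ty(\varphi)^2$ are at most $C$.

Call a time $s$ *regular* if $\varphi(s)\in H^3\cap W$. Almost every time is regular. Define

$$Y_h(\psi)=y(\psi)+h^{-5/16}\|\nabla\psi\|_4.$$

If $h=\delta^4$ and $\|\psi\|_{H^1}\le C$, then (8) and (14) give

$$\|\nabla\psi\|_\infty\le C\delta^{1/2}Y_h(\psi),\qquad[\psi]\le C\delta Y_h(\psi).\tag{18}$$

**Lemma 2.3.** *Let $F$ be truncated and let $\varphi$ be a solution as above. Let $t_0<t\le T$, with $t_0$ regular and $h=t-t_0\le\delta_*^4$. Put $Y=Y_h(\varphi(t_0))$.*

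*(i) There is a function $\chi^*$ with*

$$\|\nabla\chi^*\|\le C,\qquad\|\chi^*\|_{W^{2,6}}\le CY,\qquad\|\nabla(\varphi(t)-\chi^*)\|\le Ch^{1/2}Y.$$

*(ii) For every $\gamma\in(0,\frac14]$ there is a regular time $t_1$ with $h_1=t-t_1\in[\gamma h,2\gamma h]$ and*

$$Y_{h_1}(\varphi(t_1))\le C\gamma^{-5/16}\Big(1+\frac\eta\gamma\Big)Y,\qquad\text{where }\ \eta^2=\int_{t_0}^{t-\gamma h}\|\mathbf u\|_X^2ds.$$

*The constant $C$ does not depend on $\gamma$.*

*Proof.* Put $\delta=h^{1/4}$, $\alpha(s)=\|\mathbf u(s)\|_X$ and $\eta(s)=\|\alpha\|_{L^2(t_0,s)}\le C$. Let $\mathbf b(s)$ be the field obtained from $\mathbf u(s)$ by Lemma 2.2. On $[t_0,t]$, let $\chi$ solve the Neumann problem

$$\chi_s+\mathbf b\cdot\nabla\chi=\Delta\nu,\qquad\nu=\mu(\chi),\qquad\chi(t_0)=\varphi(t_0).$$

By (15) and (17), $\|\chi\|_{H^1}\le C$.

Apply linear maximal regularity to $\chi_s+\Delta^2\chi=\Delta f(\chi)-\mathbf b\cdot\nabla\chi$, first with right-hand side in $L^2(L^2)$ and then in $L^2(H^1)$. This gives $\chi\in L^2(H^5)\cap H^1(H^1)$ and $\nu\in L^2(H^3\cap W)\cap H^1((H^1)^*)$. We use this regularity only to justify the computations below.

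*Step 1: bounds for $\chi$.* Let $\kappa=\Delta\nu=\chi_s+\mathbf b\cdot\nabla\chi$. It has zero mean, and $\|\kappa\|_*=\|\nabla\nu\|$. Add (7) to $\langle\nu_s,z\rangle=(\nabla\chi_s,\nabla z)+(f'(\chi)\chi_s,z)$ and take $z=\kappa$:

$$\frac12\frac d{ds}\|\nabla\nu\|^2+\|\nabla\kappa\|^2+(f'(\chi)\kappa,\kappa)=(\kappa\mathbf b,\nabla\nu)+2(D\mathbf b\nabla\chi,\nabla\kappa).$$

Set $P=(1+\delta^{-5}\|\nabla\chi\|_4^4)^{1/2}$ and $Z=\|\nabla\nu\|^2+P$, so that $Z$ is comparable to $Y_h(\chi)^2$. By (4), (15) and (18), the right-hand side above is at most $C\alpha Z^{1/2}\|\nabla\kappa\|$. Thus (13) gives

$$\frac d{ds}\|\nabla\nu\|^2+\|\nabla\kappa\|^2\le C(1+\alpha^2)Z.$$

Next, take the gradient of $\chi_s+\mathbf b\cdot\nabla\chi=\kappa$ and test by $|\nabla\chi|^2\nabla\chi$:

$$\frac14\frac d{ds}\|\nabla\chi\|_4^4\le C\|\nabla\mathbf b\|_\infty\|\nabla\chi\|_4^4+\|\nabla\kappa\|\,\|\nabla\chi\|_4^2\|\nabla\chi\|_\infty.$$

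By (15) and (18),

$$P'\le C\delta^{-2}\big(\alpha Z+\|\nabla\kappa\|Z^{1/2}\big)\le\|\nabla\kappa\|^2+C(\alpha^2+h^{-1})Z.$$

Therefore $Z'\le C(\alpha^2+h^{-1})Z$. The interval has length $h$, so

$$Y_h(\chi(s))\le CY,\qquad[\chi(s)]\le C\delta Y\qquad(t_0\le s\le t).\tag{19}$$

*Step 2: comparison in the dual norm.* The function $g=\varphi-\chi$ has zero mean, vanishes at $t_0$, and solves

$$g_s+\nabla\cdot\big(g\mathbf u+\chi(\mathbf u-\mathbf b)\big)=\Delta(\mu-\nu).$$

Let $m=(\mu-\nu,g)$. Applying (13) along the segment from $\chi$ to $\varphi$ gives $m\ge\frac34\|\nabla g\|^2-C\|g\|_*^2$. Testing by $Ng$ and using (4), (16) and (19), we find

$$\frac12\frac d{ds}\|g\|_*^2+m\le C\alpha\big(\|\nabla g\|+\delta^2Y\big)\|g\|_*.$$

Since $\int_{t_0}^s\alpha\delta^2\le\eta(s)h$, Gronwall's lemma yields

$$\|g(s)\|_*^2+\int_{t_0}^s\big(\|\nabla g\|^2+|m|\big)\le C\eta(s)^2h^2Y^2.\tag{20}$$

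*Step 3: comparison of the energies.* Let $\mathcal E=E(\varphi)-E(\chi)$. Taylor's formula at each end of the segment, together with (13), gives

$$(\nu,g)+\tfrac38\|\nabla g\|^2-C\|g\|_*^2\le\mathcal E\le m+(\nu,g)+C\|g\|_*^2.$$

As $|(\nu,g)|\le\|\nabla\nu\|\|g\|_*$, estimates (19) and (20) imply

$$\tfrac38\|\nabla g(s)\|^2-C\eta(s)hY^2\le\mathcal E(s)\le|m(s)|+C\eta(s)hY^2.\tag{21}$$

This holds at regular times, and the lower bound extends to all times by continuity.

Subtracting the two energy identities and using (6), we obtain

$$\mathcal E'+\|\nabla\mu\|^2=\|\nabla\nu\|^2+\big((\chi+g)(\mathbf u-\mathbf b),\nabla\mu\big)-(D\mathbf b\nabla g,\nabla g)-2(D\mathbf b\nabla\chi,\nabla g).$$

By (4), (15), (16) and (19), the last three terms are bounded, respectively, by

$$C\alpha(\delta^2Y+\|\nabla g\|)\|\nabla\mu\|,\qquad C\alpha\delta^{-2}\|\nabla g\|^2,\qquad C\alpha Y\|\nabla g\|.$$

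Young's inequality now gives

$$\mathcal E'+\tfrac12\|\nabla\mu\|^2\le CY^2+C\alpha^2\big(hY^2+\|\nabla g\|^2\big)+Ch^{-1}\|\nabla g\|^2.\tag{22}$$

Integrate from $t_0$, where $\mathcal E=0$, and estimate the last term by (20). The lower bound in (21) and Gronwall's lemma give

$$\|\nabla g(s)\|^2\le ChY^2\qquad(t_0\le s\le t).\tag{23}$$

Assertion (i) follows with $\chi^*=\chi(t)$.

*Step 4: choice of $t_1$.* By (20), there is a regular $s_1\in[t-3\gamma h,t-2\gamma h]$ with $|m(s_1)|\le C\gamma^{-1}\eta^2hY^2$. Integrate (22) over $[s_1,t-\gamma h]$ and use (20), (21) and (23):

$$\int_{s_1}^{t-\gamma h}\|\nabla\mu\|^2ds\le C\big(\gamma^{-1}\eta^2+\eta+\gamma\big)hY^2.$$

So some regular $t_1\in[t-2\gamma h,t-\gamma h]$ satisfies $y(\varphi(t_1))\le C(1+\eta/\gamma)Y$. At this time, (8), (14), (19) and (23) give

$$\|\nabla\varphi\|_4\le\|\nabla\chi\|_4+C\|\nabla g\|^{5/8}\|g\|_{W^{2,6}}^{3/8}\le Ch^{5/16}(1+\eta/\gamma)Y.$$

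Since $h_1\ge\gamma h$, assertion (ii) follows. □

*Proof of Theorem 2.1.* *Step 1: estimate (11) for a truncated potential and a given $\mathbf u\in\mathcal W$.* Fix $t\in(0,T]$ and let $h_*=\min\{t,\delta_*^4\}$. The energy estimate provides a regular $t_0$ with $h_0=t-t_0\in(h_*/2,h_*)$ and $y(\varphi(t_0))\le Ch_0^{-1/2}$. By (8) and (14), $\|\nabla\varphi(t_0)\|_4\le Ch_0^{-3/16}$. Hence $Y_{h_0}(\varphi(t_0))\le Ch_0^{-1/2}$.

Apply Lemma 2.3 repeatedly, with $t$ and $\gamma$ fixed. This produces times $t_j=t-h_j$ and corresponding $Y_j$, $\eta_j$ and $\chi_j^*$. The numbers $A_j=h_j^{1/3}Y_j$ satisfy

$$A_{j+1}\le C\gamma^{1/48}(1+\eta_j/\gamma)A_j.$$

Fix $\gamma\le\frac14$ such that $C\gamma^{1/48}\le\frac12$. Since $h_{j+2}\le4\gamma^2h_j\le\gamma h_j$, the interval defining $\eta_j$ lies in $[t_j,t_{j+2}]$. Thus $\sum_j\eta_j^2\le2\|\mathbf u\|_{\mathcal W}^2$, and the Cauchy-Schwarz inequality gives

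$$A_j\le2^{-j}\exp\big(\gamma^{-1}\sqrt{2j}\,\|\mathbf u\|_{\mathcal W}\big)A_0,\qquad\sum_jA_j\le CA_0\le Ct^{-1/6}.$$

By Lemma 2.3(i), $\nabla\chi_j^*\to\nabla\varphi(t)$ in $L^2$. Moreover, (8) gives $\|\nabla\chi_0^*\|_{18/5}\le CY_0^{1/3}\le Ct^{-1/6}$ and

$$\|\nabla(\chi_{j+1}^*-\chi_j^*)\|_{18/5}\le Ch_j^{1/3}(Y_j+Y_{j+1})\le C(A_j+A_{j+1}).$$

Summing over $j$ proves the gradient bound in (11). The $L^\infty$ bound follows from $W^{1,18/5}\subset L^\infty$ and conservation of mass.

*Step 2: approximation of $F$.* Since $F$ is bounded below, there are $s_n^\pm\to\pm\infty$ with $\pm f(s_n^\pm)\ge-1$. Let $\tilde F_n\in C^1$ equal $F$ on $[s_n^-,s_n^+]$ and have second derivative $1$ outside this interval. Then $\tilde F_n\ge-c_0-\frac12$.

By (3), $F+c(s^2+s^6)$ is convex for some $c>0$. Comparing this function with its tangent lines at $s_n^\pm$ gives $\tilde F_n\le F+C(s^2+s^6)$. Mollifying at sufficiently small scales, we get truncated potentials $F_n$ that satisfy $(H_1)$ with constants independent of $n$. Also $\int F_n(\varphi_0)\le C$, and $f_n=F_n'\to f$ locally uniformly.

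*Step 3: existence.* For each $F_n$, the Galerkin method with Neumann eigenfunctions and $\mathbf u=\mathbf w-B(\varphi\nabla\mu)$ gives a weak solution. Its energy identity is

$$\frac d{dt}E_n(\varphi_n)+\|\nabla\mu_n\|^2+\|\mathbf u_n-\mathbf w\|_{H^1}^2=(\varphi_n\mathbf w,\nabla\mu_n).$$

With (4), Gronwall's lemma, (8), (9) and (14), this gives (10) uniformly in $n$. Step 1 then gives (11) uniformly in $n$. At each time, $|\varphi_n|\le C$ on at least half of $\Omega$. Hence (14) also bounds the mean value of $\mu_n$ in $L^2(0,T)$.

By the Aubin-Lions-Simon lemma, a subsequence of $\varphi_n$ converges in $C([0,T];L^4)$ and almost everywhere, while $\mu_n$ and $\mathbf u_n$ converge weakly in $L^2(H^1)$ and $L^2(\mathbf H)$. The products $\varphi_n\nabla\mu_n$ and $\varphi_n\mathbf u_n$ pass to the limit weakly in $L^2(L^{4/3})$. The functions $f_n(\varphi_n)$ are bounded in $L^2(\Omega_T)$ and converge almost everywhere to $f(\varphi)$. So the limit is a weak solution, and it satisfies (10) and (11).

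*Step 4: stability.* For any two weak solutions, $\omega=\varphi_1-\varphi_2$ solves

$$\omega_t+\nabla\cdot\big(\omega\mathbf u_1+\varphi_2K(\varphi_1+\varphi_2,\omega)+\varphi_2(\mathbf w_1-\mathbf w_2)\big)=\Delta(\mu_1-\mu_2).$$

By (4) and (5),

$$\|\omega\mathbf u_1+\varphi_2K(\varphi_1+\varphi_2,\omega)\|\le C\big(\|\mathbf u_1\|_X+\|\nabla(\varphi_1+\varphi_2)\|_6\big)\|\nabla\omega\|,\tag{24}$$

and the bracket belongs to $L^2(0,T)$. Test by $N\omega$ and use (13) and Gronwall's lemma. The left side of (12) is then bounded by a multiple of $(\int_0^t\|\mathbf w_1-\mathbf w_2\|_X)^2$, with a factor depending on the norms of the two solutions. This proves uniqueness. Estimate (10) therefore applies to both solutions, and (12) follows. □

## §3 The optimal control problem

Write $S(\mathbf w)=(\varphi,\mathbf u,\mu)$, so that the control-to-state operator is $S\circ B$. From now on, constants may also depend on $F$ and on the data in $(H_3)$.

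**Theorem 3.1.** *Under $(H_1)$–$(H_4)$, problem (CP) has a solution.*

*Proof.* A minimizing sequence is bounded in $\mathcal M$, whose predual is separable. So a subsequence converges weakly-$*$ to some $\mathbf v$, and $B\mathbf v_n\rightharpoonup B\mathbf v$ in $L^2(0,T;\mathbf H)$. The compactness argument in the proof of Theorem 2.1 gives, along a further subsequence, $\varphi_n\to\varphi$ in $C([0,T];L^2)$ and $\mathbf u_n\rightharpoonup\mathbf u$ in $L^2(0,T;\mathbf H)$, where $(\varphi,\mathbf u,\mu)=S(B\mathbf v)$. Lower semicontinuity of (2) shows that $\mathbf v$ is optimal. □

We treat the linearized system and the equation for differences together. Given two states $S(\mathbf w_1)$ and $S(\mathbf w_2)$, set $q=\int_0^1f'(\varphi_2+r(\varphi_1-\varphi_2))\,dr$ and

$$\mathfrak a(t;\omega,z)=(\Delta\omega-q\omega,\Delta z)-\big(\omega\mathbf u_1+\varphi_2K(\varphi_1+\varphi_2,\omega),\nabla z\big)\qquad(\omega,z\in W).$$

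By (11), $q$ is bounded on $\Omega\times[\sigma,T]$ for each $\sigma>0$. We shall not need any upper bound for $q$ near $t=0$.

We have $(z\mathbf u_1,\nabla z)=0$. By (5) and (11), the term containing $K$ in $\mathfrak a(t;z,z)$ has modulus at most $Ct^{-1/3}\|\nabla z\|^2\le Ct^{-1/3}\|z\|\|\Delta z\|$. Hence

$$\mathfrak a(t;z,z)\ge\tfrac12\|\Delta z\|^2-C\big(\|q(t)\|_\infty^2+t^{-2/3}\big)\|z\|^2.\tag{25}$$

Using (4) and $(\omega\mathbf u_1,\nabla z)=-(z\mathbf u_1,\nabla\omega)$, we also have, for $t\ge\sigma$,

$$|\mathfrak a(t;\omega,z)|\le C_\sigma\|\omega\|_W\|z\|_W+C\|\mathbf u_1\|_X\min\{\|\omega\|\|z\|_W,\ \|\omega\|_W\|z\|\}.$$

Let $\mathcal Z_\sigma=L^2(\sigma,T;W)\cap H^1(\sigma,T;W^*)\subset C([\sigma,T];L^2)$. By these two bounds and the Galerkin method, the problem

$$\langle\omega_t,z\rangle+\mathfrak a(t;\omega,z)=\langle\ell,z\rangle\quad(z\in W),\qquad\omega(\sigma)\in L^2\text{ given},\tag{26}$$

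has a unique solution in $\mathcal Z_\sigma$ for each $\ell\in L^2(\sigma,T;W^*)$, and

$$\|\omega\|_{\mathcal Z_\sigma}\le C_\sigma\big(\|\omega(\sigma)\|+\|\ell\|_{L^2(\sigma,T;W^*)}\big).\tag{27}$$

The same holds for the transposed problem with final data at $T$.

Suppose that $\omega(\sigma)$ has zero mean and $\langle\ell,z\rangle=(\varphi_2\mathbf k,\nabla z)$ with $\mathbf k\in\mathcal W$. Testing by $N\omega$ and using (13) and (24) gives

$$\|\omega(t)\|_*^2+\int_\sigma^t\|\nabla\omega\|^2ds\le C\big(\|\omega(\sigma)\|_*^2+t\|\mathbf k\|_{\mathcal W}^2\big),\tag{28}$$

with $C$ independent of $\sigma$. In particular, if $e$ is a zero-mean solution of (26) with $\ell=0$, and $2\sigma\le\tau<T$, then

$$\sigma^{1/6}\|t^{-1/6}\nabla e\|_{L^2(\sigma,T;L^2)}+\|e\|_{\mathcal Z_\tau}\le C_\tau\|e(\sigma)\|_*.\tag{29}$$

For the second term, use (28) to find a time in $[\tau/2,\tau]$ at which $\|e\|\le C_\tau\|e(\sigma)\|_*$, and apply (27) from that time.

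**Theorem 3.2.** *Assume $(H_1)$ and $(H_2)$. For each $\mathbf k\in\mathcal W$ there is a unique zero-mean function $\omega$, lying in $\mathcal Z_\tau$ for all $\tau\in(0,T)$, such that*

$$\langle\omega_t,z\rangle+\mathfrak a(t;\omega,z)=(\varphi_2\mathbf k,\nabla z)\quad(z\in W),\qquad\lim_{t\to0}\|\omega(t)\|_*=0.\tag{30}$$

*It satisfies $\|\omega\|_{\mathcal Z_\tau}\le C_\tau\|\mathbf k\|_{\mathcal W}$ and, for $0<\sigma\le T$,*

$$\|\omega(\sigma)\|_*\le C\sigma^{1/2}\|\mathbf k\|_{\mathcal W},\qquad\|t^{-1/6}\nabla\omega\|_{L^2(0,\sigma;L^2)}\le C\sigma^{1/3}\|\mathbf k\|_{\mathcal W}.\tag{31}$$

*Proof.* Uniqueness follows by letting $\sigma\to0$ in (28).

For existence, let $\omega^\sigma$ solve the equation on $[\sigma,T]$ with $\omega^\sigma(\sigma)=0$. If $\sigma'<\sigma$, then $\omega^{\sigma'}-\omega^\sigma$ solves the homogeneous equation on $[\sigma,T]$. By (28), its norm $\|\cdot\|_*$ at time $\sigma$ is at most $C\sigma^{1/2}\|\mathbf k\|_{\mathcal W}$. By (27) and (29), $\omega^\sigma$ converges in every $\mathcal Z_\tau$ as $\sigma\to0$, and the limit obeys the stated $\mathcal Z_\tau$ bound. From (28),

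$$\|\omega(t)\|_*^2+\int_0^t\|\nabla\omega\|^2ds\le Ct\|\mathbf k\|_{\mathcal W}^2.$$

Summation over dyadic time intervals gives (31). □

For this solution define

$$\mathcal L(\mathbf w_1,\mathbf w_2)\mathbf k=\big(\omega,\ \mathbf k+K(\varphi_1+\varphi_2,\omega),\ -\Delta\omega+q\omega\big).$$

By (5), (11) and Theorem 3.2, this is a bounded linear operator from $\mathcal W$ to

$$\Lambda_\tau=\big(L^2(0,T;H^1)\cap\mathcal Z_\tau\big)\times L^2(0,T;\mathbf H)\times L^2(\tau,T;L^2).$$

When $\mathbf w_1=\mathbf w_2$, it is the solution operator of the linearization of (1).

**Theorem 3.3.** *Assume $(H_1)$ and $(H_2)$, and let $\tau\in(0,T)$. The maps $S:\mathcal W\to\Lambda_\tau$ and $S\circ B:\mathcal M\to\Lambda_\tau$ are continuously Fréchet differentiable, and $DS(\mathbf w)=\mathcal L(\mathbf w,\mathbf w)$.*

*Proof.* The difference $\varphi_1-\varphi_2$ solves (30) with $\mathbf k=\mathbf w_1-\mathbf w_2$. Hence

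$$S(\mathbf w_1)-S(\mathbf w_2)=\mathcal L(\mathbf w_1,\mathbf w_2)(\mathbf w_1-\mathbf w_2).$$

It therefore suffices to prove that $\mathcal L(\mathbf w_1,\mathbf w_2)\to\mathcal L(\bar{\mathbf w},\bar{\mathbf w})$ in operator norm as $\mathbf w_1,\mathbf w_2\to\bar{\mathbf w}$. Bars denote quantities associated with $\bar{\mathbf w}$, and we put $\psi=\varphi_1+\varphi_2-2\bar\varphi$.

Fix $\sigma\in(0,\tau/2)$. We use three convergences.

- By (11), (12) and the compactness of $W^{1,18/5}\subset C(\overline\Omega)$, we have $\varphi_i\to\bar\varphi$ uniformly on $\Omega\times[\sigma,T]$. Hence $q\to\bar q=f'(\bar\varphi)$ uniformly there.
- By (10) and (12), $\nabla\varphi_i\to\nabla\bar\varphi$ in $L^r(0,T;L^2)$ for all $r<\infty$.
- Since $\mathbf u_1-\bar{\mathbf u}=\mathbf w_1-\bar{\mathbf w}+K(\varphi_1+\bar\varphi,\varphi_1-\bar\varphi)$, estimates (5) and (10) then give $\mathbf u_1\to\bar{\mathbf u}$ in $\mathcal W$.

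Let $\|\mathbf k\|_{\mathcal W}\le1$, and let $\omega$ and $\bar\omega$ be the corresponding solutions of (30). Their difference $e$ satisfies (26) with

$$\langle\ell,z\rangle=((q-\bar q)\bar\omega,\Delta z)+\big(\bar\omega(\mathbf u_1-\bar{\mathbf u})+(\varphi_2-\bar\varphi)(\mathbf k+2K(\bar\varphi,\bar\omega))+\varphi_2K(\psi,\bar\omega),\nabla z\big).$$

The functions $\bar\omega$ are bounded in $\mathcal Z_\sigma$, hence in $L^{8/3}(\sigma,T;W^{1,3})$. Moreover,

$$\|K(\psi,\bar\omega)\|\le C\|\nabla\psi\|\|\nabla\bar\omega\|_3,\qquad|(\bar\omega(\mathbf u_1-\bar{\mathbf u}),\nabla z)|\le C\|\mathbf u_1-\bar{\mathbf u}\|_X\|\bar\omega\|\|z\|_W.$$

Taking $r=8$ above, we conclude that $K(\psi,\bar\omega)\to0$ in $L^2(\sigma,T;\mathbf H)$ and $\ell\to0$ in $L^2(\sigma,T;W^*)$, uniformly in $\mathbf k$.

On $[\sigma,T]$, split $e$ into the solution with source $\ell$ and zero initial value, and a homogeneous solution. The first part tends to zero in $\mathcal Z_\sigma$ by (27). The second is controlled by (29), because $\|e(\sigma)\|_*\le C\sigma^{1/2}$. On $(0,\sigma)$, apply (31) to $\omega$ and $\bar\omega$ separately, and use $\|\nabla\psi\|_3\le Ct^{-1/6}$. We obtain

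$$\limsup_{\mathbf w_1,\mathbf w_2\to\bar{\mathbf w}}\ \sup_{\|\mathbf k\|_{\mathcal W}\le1}\Big(\|t^{-1/6}\nabla e\|_{L^2(\Omega_T)}+\|e\|_{\mathcal Z_\tau}+\|K(\psi,\bar\omega)\|_{L^2(\Omega_T)}\Big)\le C_\tau\sigma^{1/3}.$$

Since $\sigma$ is arbitrary, the left side is zero. This settles the first component of $\mathcal L$. The other two components differ by

$$K(\varphi_1+\varphi_2,e)+K(\psi,\bar\omega)\qquad\text{and}\qquad-\Delta e+qe+(q-\bar q)\bar\omega.$$

Both tend to zero in the required norms, uniformly in $\mathbf k$, by the same limit together with (5) and (11). □

The adjoint system at a state $(\varphi,\mathbf u,\mu)$ has the same form as in [4]:

$$\begin{cases}-\rho_t-\mathbf u\cdot\nabla\rho+\boldsymbol\vartheta\cdot\nabla\mu-\Delta\xi+f'(\varphi)\xi=\lambda_0(\varphi-\varphi_{\Omega_T}),\\ \xi=-\Delta\rho-\boldsymbol\vartheta\cdot\nabla\varphi,\qquad\boldsymbol\vartheta=B\big(\varphi\nabla\rho+\lambda_2(\mathbf u-\mathbf u_{\Omega_T})\big),\\ \partial_{\mathbf n}\rho=\partial_{\mathbf n}\xi=0,\qquad\rho(T)=\lambda_1(\varphi(T)-\varphi_\Omega).\end{cases}\tag{32}$$

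The first equation and the boundary condition for $\xi$ are understood in $W^*$, with $\langle-\Delta\xi,z\rangle=-(\xi,\Delta z)$.

**Theorem 3.4.** *Assume $(H_1)$–$(H_4)$. For the state associated with any control in $\mathcal M$, system (32) has a unique solution with $\rho\in\mathcal Z_\tau$ for all $\tau\in(0,T)$. This solution satisfies*

$$\boldsymbol\vartheta\in L^2(0,T;\mathbf H^2\cap\mathbf V)\subset L^2(0,T;C_0(\Omega;\mathbb R^3)).$$

*If $\bar{\mathbf v}$ is optimal for (CP) and $\boldsymbol\vartheta$ is its adjoint velocity, then*

$$\int_0^T\langle\mathbf v-\bar{\mathbf v},\boldsymbol\vartheta\rangle\,dt+G(\mathbf v)-G(\bar{\mathbf v})\ge0\quad\text{for all }\mathbf v\in\mathcal M.\tag{33}$$

*If in addition $|f'(s)|\le C(1+s^2)$, then $\rho\in L^2(0,T;W)\cap H^1(0,T;W^*)$ and $\xi\in L^2(\Omega_T)$.*

*Proof.* *Step 1: solvability.* Take $\varphi_1=\varphi_2=\varphi$ in the definition of $\mathfrak a$. The definition of $K$ and identity (7) give, for $z\in W$,

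$$\begin{aligned}2\big(K(\varphi,z),\varphi\nabla\rho+\lambda_2(\mathbf u-\mathbf u_{\Omega_T})\big)&=2(D\boldsymbol\vartheta\nabla\varphi,\nabla z)\\&=(\boldsymbol\vartheta\cdot\nabla\varphi,-\Delta z+qz)-(\boldsymbol\vartheta\cdot\nabla\mu,z).\end{aligned}$$

So the first equation of (32) is equivalent to

$$-\langle\rho_t,z\rangle+\mathfrak a(t;z,\rho)=\mathcal R(z):=\lambda_0(\varphi-\varphi_{\Omega_T},z)+2\lambda_2(\mathbf u-\mathbf u_{\Omega_T},K(\varphi,z)).\tag{34}$$

Since $\|K(\varphi,z)\|\le C\|\nabla\varphi\|\|\nabla z\|_3\le C\|z\|_W$, we have $\mathcal R\in L^2(0,T;W^*)$. Equation (34) is the transposed problem of (26), so it is uniquely solvable on each interval $[\tau,T]$.

*Step 2: behavior near $t=0$.* Let $\sigma\le T/4$, and let $e$ solve (26) with $\ell=0$ and an arbitrary zero-mean value $e(\sigma)\in L^2$. Then

$$(\rho(\sigma),e(\sigma))=(\rho(T),e(T))+\int_\sigma^T\mathcal R(e)\,dt.$$

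By (5), (11) and (29) with $\tau=T/2$, the right side has modulus at most $C\sigma^{-1/6}\|e(\sigma)\|_*$. By duality,

$$\|\nabla\rho(\sigma)\|\le C\sigma^{-1/6}.\tag{35}$$

Together with (11), this gives $\|\varphi\nabla\rho\|\le Ct^{-1/3}$ on $(0,T/4]$. Thus $\varphi\nabla\rho\in L^2(\Omega_T)$, and the regularity of $\boldsymbol\vartheta$ follows.

*Step 3: the variational inequality.* Let $\mathcal J(\mathbf v)$ be the sum of the three tracking terms in (2). By Theorem 3.3, $\mathcal J\in C^1(\mathcal M)$. Take the state at $\bar{\mathbf v}$, let $\mathbf v\in\mathcal M$, and let $\omega$ solve (30) with $\mathbf k=B\mathbf v$. Equations (30) and (34) give

$$(\rho(T),\omega(T))+\int_\sigma^T\mathcal R(\omega)\,dt=(\rho(\sigma),\omega(\sigma))+\int_\sigma^T(\varphi\nabla\rho,\mathbf k)\,dt.$$

By (31) and (35), $(\rho(\sigma),\omega(\sigma))=O(\sigma^{1/3})$. Let $\sigma\to0$ and add $\lambda_2\int_0^T(\mathbf u-\mathbf u_{\Omega_T},\mathbf k)\,dt$ to both sides. By the chain rule, the result is

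$$D\mathcal J(\bar{\mathbf v})\mathbf v=\int_0^T\big(\varphi\nabla\rho+\lambda_2(\mathbf u-\mathbf u_{\Omega_T}),B\mathbf v\big)\,dt=\int_0^T\langle\mathbf v,\boldsymbol\vartheta\rangle\,dt.$$

Optimality and the convexity of $G$ imply, for $0<r\le1$,

$$\mathcal J(\bar{\mathbf v}+r(\mathbf v-\bar{\mathbf v}))-\mathcal J(\bar{\mathbf v})+r\big(G(\mathbf v)-G(\bar{\mathbf v})\big)\ge0.$$

Dividing by $r$ and letting $r\to0$ proves (33).

*Step 4: the case $|f'(s)|\le C(1+s^2)$.* Here $\|q(t)\|_\infty\le Ct^{-1/3}$ and $\|q(t)\|\le C$. The coefficient in (25) is therefore integrable on $(0,T)$. Testing (34) by $\rho$ gives $\rho\in L^\infty(0,T;L^2)\cap L^2(0,T;W)$. Furthermore,

$$|(qz,\Delta\rho)|\le\|q\|\|z\|_\infty\|\Delta\rho\|,\qquad|(\varphi K(\varphi,z),\nabla\rho)|\le C\|\varphi\|_6\|z\|_W\|\nabla\rho\|_3.$$

Hence $|\mathfrak a(t;z,\rho)|\le C(\|\rho\|_W+\|\mathbf u\|_X\|\rho\|)\|z\|_W$, so $\rho_t\in L^2(0,T;W^*)$. Finally, $\|\xi\|\le\|\Delta\rho\|+C\|\boldsymbol\vartheta\|_\infty$. □

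**Remark 3.1.** Two choices of $G$ make (33) explicit.

(1) Let $U_{ad}=\{\mathbf v:\mathbf v_{\min}\le\mathbf v\le\mathbf v_{\max}\}$ with bounded functions $\mathbf v_{\min}\le\mathbf v_{\max}$, and let $\lambda_3\ge0$. Take $G=\frac{\lambda_3}2\|\mathbf v\|_{L^2(\Omega_T)}^2$ on $U_{ad}$ and $G=\infty$ elsewhere. Then $(H_4)$ holds, because $U_{ad}$ is weakly compact in $L^2(\Omega_T)$. Applying (33) along segments gives

$$\int_{\Omega_T}(\boldsymbol\vartheta+\lambda_3\bar{\mathbf v})\cdot(\mathbf v-\bar{\mathbf v})\ge0\quad\text{for all }\mathbf v\in U_{ad}.$$

The potentials of [4] satisfy $|f'(s)|\le C(1+s^2)$. So Theorem 3.4 recovers the optimality system and the adjoint regularity of [4, Theorem 3.7], now for $\varphi_0\in H^1$.

(2) Let $G=\frac{\lambda_3}2\|\mathbf v\|_{\mathcal M}^2$ with $\lambda_3>0$. By (33), $\bar{\mathbf v}$ maximizes $-\int_0^T\langle\mathbf v,\boldsymbol\vartheta\rangle\,dt-G(\mathbf v)$, and the maximum equals $\frac1{2\lambda_3}\int_0^T\|\boldsymbol\vartheta\|_\infty^2dt$. Therefore equality holds, at almost every time, in

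$$-\langle\bar{\mathbf v},\boldsymbol\vartheta\rangle\le\|\bar{\mathbf v}\|_{\mathbf M}\|\boldsymbol\vartheta\|_\infty\le\frac{\lambda_3}2\|\bar{\mathbf v}\|_{\mathbf M}^2+\frac1{2\lambda_3}\|\boldsymbol\vartheta\|_\infty^2.$$

Thus $\lambda_3\|\bar{\mathbf v}(t)\|_{\mathbf M}=\|\boldsymbol\vartheta(t)\|_\infty$. The optimal force is concentrated where $|\boldsymbol\vartheta(\cdot,t)|$ is maximal, and it points opposite to $\boldsymbol\vartheta$. This is the type of sparsity found in [8, 9] for other equations.

**Remark 3.2.** Estimate (11) does not keep $\varphi$ away from finite singularities of a potential, so our argument does not cover the logarithmic case. Also, since $f$ is only $C^1$, Theorem 3.3 uses weaker state norms than [4, Theorem 3.3], and we do not assert that $DS$ is Lipschitz continuous.
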